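# APPROXIMATING BAYES SEQUENTIAL DESIGNS WITH A FIXED NUMBER OF EXPERIMENTS BY SUBEXPONENTIALLY MANY SIMULATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician who may choose among $m$ experiments at each of $N$ steps, and may stop at any time, faces a finite sequential game. Haggstrom [8] represented such games by processes indexed by a partially ordered set of stages and solved them by backward recursion. He also pointed out that evaluating the solution in a given case is a separate and difficult matter. The recursion nests $N$ conditional expectations, with a minimum between each one and the next.

When the data have no simple summary these expectations must be simulated, and the labor then grows exponentially for two reasons. First, there may be exponentially many stages. Second, several outcomes must be simulated at every step, because a plan fitted to a single simulated future uses information which the statistician will not have. We show that, if the number of choices at a step is bounded, the second reason contributes nothing to the exponential rate.

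The model is given in Section 2. Suppose that the values of the game lie in $[-1,1]$, that at most $\Gamma\mu^i$ stages lie $i$ steps after any stage, and that the data at all later stages can be simulated jointly, given the present data. The main result, Theorem 4.1, is that for every $u>\mu$ the value can be estimated within $\epsilon$, and an $\epsilon$-good plan carried out, by simulating the data at no more than

$$Cu^N\epsilon^{-p}$$

stages. Here $C$ and $p$ depend only on $m,\Gamma,\mu$ and $u$. Nothing is assumed about smoothness or about the dimension of the data. When $\mu^N$ terminal stages can be reached, no base smaller than $\mu$ is possible (Theorem 4.2).

Section 5 draws three conclusions, each for any fixed $\delta>0$.

(i) Consider a Bayes design problem with a fixed number of conditionally independent experiments, a fixed number of terminal decisions, and losses in $[0,1]$. The parameter space, the prior and the likelihoods are arbitrary. If one can sample from the posterior and from the experiments, the problem truncated at $N$ observations can be solved within $\epsilon$ in $Ce^{\delta N}\epsilon^{-p}$ operations.

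(ii) If a fixed number of choices is available at each step, the total loss lies in $[0,1]$, and the choices do not affect the observed process, then $Ce^{\delta N}\epsilon^{-p}$ simulated observations suffice, however dependent that process may be.

(iii) For Haggstrom's general game on the $m$-ary tree, with losses in $[0,1]$, the bound is $C(m+\delta)^N\epsilon^{-p}$.

The interest of (i) lies in small $\epsilon$, such as a fraction of the cost of one observation, where the observations cannot simply be taken in batches. The constants grow very rapidly as $\delta$ decreases. The results settle a rate of growth; they do not provide a practical method or a bound polynomial in $N$.

The sparse sampling method of Kearns, Mansour and Ng [9] uses $(mN/\epsilon)^{O(N)}$ simulations, and these authors showed that exponential growth is unavoidable on a tree. Shapiro and Nemirovski [12] discuss the corresponding growth of scenario trees in the setting of (ii). Multilevel sampling [6], applied to Bellman equations by Beck, Jentzen, Kleinberg and Kruse [1], leads to a bound $w^N\epsilon^{-p}$ with a large base $w$. This is our starting point (Lemma 2.2).

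The discounted problem with a general simulator, which corresponds to the tree, is the subject of the recent preprint [13], and we claim no priority for (iii). Bounds valid in that generality cannot fall below the order $m^N$, so they cannot give (i) or (ii). For stopping without design, Goldberg and Chen [7] obtain the bound $\exp(O(\epsilon^{-2}))N^{O(1/\epsilon)}$. It is better than ours for fixed $\epsilon$, but it is not subexponential when $\epsilon$ is of order $1/N$. Packing problems are treated in [2], with an error proportional to $N$. We know of no earlier bound of the form (i) or (ii).

The proof has two parts. Section 3 gives a crude but cheap test which decides that a certain prize is either not nearly worthless or not nearly certain. It uses the reweighting of a plan by its rewards, due to Dayan and Hinton [5], applied within single scenarios in the manner of Cover [3]. The analysis is a relative entropy argument of the kind found in [4]. Section 4 turns the slight gain in accuracy supplied by this test into a fixed reduction of the base, and then repeats the reduction.

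**2. Preliminaries.** Each *stage* $a$ has a nonnegative integer *height*, the number of steps which remain. Stages of height 0 are *terminal*. A stage of height $k>0$ has successors $a1,\dots,am$ of height $k-1$, where $m\ge2$. These need not be distinct, and different routes may lead to the same stage, as in [10]. We fix $\Gamma\ge1$ and $\mu\ge1$ and assume throughout that

(1) for each $i\ge1$, at most $\Gamma\mu^i$ stages can be reached from any stage in exactly $i$ steps.

A *state* $x$ consists of a stage, a *position*, and a *datum*. The position takes one of $S$ values and records whatever must be remembered about earlier choices. It is updated by a known function of the stage, the position and the choice. The datum lies in a measurable space attached to the stage and represents what has been observed.

For each datum $z$ at a stage $a$ we are given the law of a *scenario from* $z$. This is a random assignment of data to all the stages after $a$, and it does not involve the position. We require that, for each $j$, given the datum $z'$ assigned to $aj$, the assignment to the stages after $aj$ be a scenario from $z'$. The choice $j$ takes $x$ to a random state $y$ whose datum has the law of $z'$, and $E_j$ denotes expectation over $y$.

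A *game* has, in addition, bounded measurable running losses $r(x,j)$ and terminal losses $f(x)$. The least expected total loss from $x$ is given by

$$X(x)=f(x)\ \text{ at height }0,\qquad X(x)=\min_j\,[r(x,j)+E_jX(y)]\ \text{ otherwise}. \tag{2}$$

The game is *normalized at* $x$ if $|X|\le1$ at $x$ and at every state whose stage and position can be reached from those of $x$.

A *procedure* may draw independent scenarios from any datum it holds, evaluate losses, and perform arithmetic operations and comparisons on real numbers. It makes no other use of the data. It computes every quantity for all $S$ positions at once from the same scenarios. In the proofs we fix the initial position and attend only to positions reachable from it. Within $b$ steps there are at most $m^b$ of these at each stage.

A *mark* is an auxiliary random variable generated from a datum by independent simulation. If every datum of a scenario is marked independently, the marked data again satisfy the requirement on scenarios. Thus a marked game is a game, and its losses may depend on the marks.

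An estimate *fails* if its error exceeds a stated *tolerance*. A failure probability of $1/4$ can be reduced to $\beta\le1/4$ by taking the median of $O(\log(1/\beta))$ independent copies. Estimates of normalized values are always truncated to $[-1,1]$.

When a procedure is assembled from estimates, we analyze its *corrected version*, in which an estimate that fails at a reachable position is replaced by the exact quantity. The two versions agree until the first correction. Hence they differ with probability at most the sum of the failure probabilities in the corrected version.

The *charge at rate* $w$ for a scenario drawn from height $k$ is $w^k$. Each group of $S$ other operations is charged 1. All our bounds on charges hold with certainty. If $w>\mu$, then by (1) the number of stages in a scenario is at most a constant times its charge.

DEFINITION 2.1. A rate $w>\mu$ is *attainable* if there are constants $C,p$ and a procedure with the following property. For every game, every datum of height $k$ and every $\epsilon\in(0,1)$, the charge of the procedure at rate $w$ is at most $Cw^k\epsilon^{-p}$. For each state $x$ with that datum at which the game is normalized, it estimates $X(x)$ with tolerance $\epsilon$ and failure probability at most $1/4$.

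We write $\mathrm{Est}(x,\epsilon)$ for an estimate with this tolerance and failure probability. For $\epsilon\ge1$ the estimate is 0 and no call is made.

LEMMA 2.1. *Let the game be normalized at a state $x$ of height $k>0$, and let $\beta\le1/4$.*

(a) *If $w$ is attainable with exponent $p$, then $E_jX(y)$ can be estimated with tolerance $\eta<1$ and failure probability $\beta$ at a charge of at most $Cw^k\eta^{-p-3}\log(1/\beta)$.*

(b) *Suppose that* Est *is available at the successors of $x$. Let $0<\eta\le g$, and let $I$ be the least $i\ge0$ with $2^ig\ge1$. For $i<I$ let $\Phi_i(y)$ be a corrected median of copies of $\mathrm{Est}(y,2^ig)$, with failure probability at most $64^{-i}\beta$, and let $\Phi_I=0$. Put $M=C(g/\eta)^2\log^2(1/\beta)$, with a suitable absolute constant $C$. Then $E_j\Phi_0(y)$ can be estimated with tolerance $\eta$ by using, for each $i<I$, at most $32^iM$ scenarios, calls of $\mathrm{Est}(\cdot,2^ig)$, and groups of other operations. The failure probabilities involved have sum at most $M\beta$.*

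PROOF. (a) Draw $O(\eta^{-2})$ successors, so that the mean of their values is within $\eta/2$ of $E_jX(y)$ with probability at least $7/8$. Estimate each value with tolerance $\eta/2$, using $O(\log(2/\eta))$ copies so that all succeed with probability at least $7/8$. Average these estimates, and take a median of such averages.

(b) We have $E_j\Phi_0=\sum_{i<I}E_j(\Phi_i-\Phi_{i+1})$ and $|\Phi_i-\Phi_{i+1}|\le3\cdot2^ig$. By Hoeffding's inequality, the $i$th term is estimated with tolerance $2^{-i-1}\eta$ and failure probability $2^{-i}\beta$ by a mean of

$$n_i=O\big(16^i(i+1)(g/\eta)^2\log(1/\beta)\big)$$

samples. A sample requires one scenario, one $\Phi_i$ and one $\Phi_{i+1}$, and $\Phi_i$ requires $O((i+1)\log(1/\beta))$ calls. The counts follow because $(i+1)^216^i=O(32^i)$. The failure probabilities have sum at most $\sum_i(2^{-i}+2n_i64^{-i})\beta\le M\beta$.

LEMMA 2.2. *Some rate is attainable.*

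PROOF. At height 0 return $f(x)$. At height $k>0$ apply Lemma 2.1(b) recursively for each $j$, with $g=\eta=\epsilon/2$ and with a constant $\beta$ such that $mM\beta\le1/4$. Substitute the results in (2). The corrected error is at most $\epsilon$.

The charge $T(k,\epsilon)$ satisfies, with $C_1$ depending only on $m$,

$$T(k,\epsilon)\le C_1\sum_{i<I}32^i\,[T(k-1,2^{i-1}\epsilon)+w^k].$$

If $T(k-1,\eta)\le Aw^{k-1}\eta^{-6}$ for all $\eta$, the right side is at most $C_1(128A/w+64)w^k\epsilon^{-6}$. This is at most $Aw^k\epsilon^{-6}$ when $w$ and $A$ are large, and the result follows by induction.

**3. Testing for a prize.** Fix $u>\mu$, and choose $s,t$ with $\mu<s<t<u$. Let $B=\Gamma\sum_{i\ge1}(\mu/s)^i$, and choose an integer $L$ such that

$$(t/s)^L\ge2(1+B). \tag{3}$$

Put

$$q=e^{-2}m^{-2L},\qquad \lambda=q/8,\qquad c=q/24.$$

Below, $b=RL$ with $R$ a positive even integer. The constants just chosen do not depend on $b$.

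A *prize game* has bounded costs $\alpha(x,j)\ge0$, with $\min_j\alpha(x,j)=0$ at every nonterminal state, and a prize $\xi(x)\in[0,1]$ at each terminal state. Let $v(x)$ be the maximum of $E[\xi-\sum\alpha]$ over all plans starting at $x$. Then $0\le v\le1$.

LEMMA 3.1. *In a prize game one can generate, for each $n\ge1$ and each state $x$ of height $nL$, a random variable $W_n(x)\in(0,1]$ with the following properties.*

(a) *The scenarios used are drawn from heights at most $nL$, and their total charge at rate $t$ is at most $2t^{nL}$.*

(b) $EW_n(x)\le v(x)+2\lambda$.

(c) *Suppose that a plan starting at height $b$ has $E\xi\ge1-c$ and $E\sum\alpha\le2c$. Let $x_h$ be its state at height $h$. Then $EW_n(x_{nL})\ge q$ for some $n$ with $R/2\le n<R$.*

PROOF. Let $\kappa(x,j)=\lambda/(\lambda+\alpha(x,j))$. We mark each nonterminal state successively with probability vectors $\pi_0,\pi_1,\dots$ on the $m$ choices, beginning with the uniform vector $\pi_0$.

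In a scenario whose states carry the marks $\pi_0,\dots,\pi_n$, define $U_n$ by backward recursion:

$$U_n(x)=\lambda+(1-\lambda)\xi(x)\ \text{ at height }0,\qquad U_n(x)=\sum_j\pi_n(x,j)\,\kappa(x,j)\,U_n(y_j)\ \text{ otherwise}.$$

Here $y_j$ is the state reached from $x$ in that scenario by the choice $j$. Clearly $0<U_n\le1$.

Suppose that $\pi_0,\dots,\pi_{n-1}$ have been generated at $x$. If the height of $x$ exceeds $nL$, put $\pi_n=\pi_{n-1}$. Otherwise draw one new scenario from $x$, mark its later states with $\pi_0,\dots,\pi_{n-1}$, and use it to define

$$\pi_n(x,j)=\pi_{n-1}(x,j)\,\kappa(x,j)\,U_{n-1}(y_j)/U_{n-1}(x). \tag{4}$$

At a state of height $nL$, let $W_n(x)$ be the denominator in (4).

(a) We show by induction that the scenarios needed to generate $\pi_0,\dots,\pi_n$ at height $h$ have total charge at most $A_ns^h$, where $A_n=2(t/s)^{nL}$. None are needed if $n=0$ or $h>nL$. Otherwise the charge is at most

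$$A_{n-1}s^h+t^h+\sum_{i\ge1}\Gamma\mu^iA_{n-1}s^{h-i}\le[(1+B)A_{n-1}+(t/s)^{nL}]\,s^h\le A_ns^h,$$

by (1) and (3). Taking $h=nL$ gives (a).

(b) We show that $EU_n(x)\le v(x)+2\lambda$ at every state, by induction on the height. This is clear at height 0. At other heights $v(x)$ is at least 0 and at least $E_jv(y)-\alpha(x,j)$. Since $\kappa\alpha=\lambda(1-\kappa)$, it follows for each $j$ that

$$v(x)\ge\kappa\,[E_jv(y)-\alpha]=\kappa E_jv(y)-\lambda(1-\kappa).$$

Thus $\kappa\,[E_jv(y)+2\lambda]\le v(x)+2\lambda$. Given $x$, its marks are independent of the rest of the scenario, so averaging over $j$ completes the induction.

(c) Let $\psi_n(x)=E\log U_n(x)$, the expectation being over the marks and the scenario. This is a bounded nonpositive function. By the requirement on scenarios, $E\log U_n(y_j)=E_j\psi_n(y)$.

Take expected logarithms in (4) and sum over $n\le R$. Since $\pi_R\le1$ and $\pi_0=1/m$, we obtain, for every state $x$ of height $h$ and every $j$,

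$$\sum_{n:\;h\le nL\le b}\big[\log\kappa(x,j)+E_j\psi_{n-1}(y)-\psi_{n-1}(x)\big]\le\log m .$$

Substitute the state $x_h$ and choice $j_h$ of the given plan, take expectations, and sum over $h=1,\dots,b$. For each $n$ the terms in $\psi_{n-1}$ telescope, leaving

$$\sum_{n=1}^R\Big[\sum_{h=1}^{nL}E\log\kappa(x_h,j_h)+E\psi_{n-1}(x_0)-E\psi_{n-1}(x_{nL})\Big]\le RL\log m .$$

Now $\log\kappa\ge-\alpha/\lambda$. Also, by concavity of the logarithm, $\psi_{n-1}(x_0)\ge(1-\xi)\log\lambda\ge-(1-\xi)/\lambda$. The first two terms in the brackets therefore have sum at least $-3c/\lambda=-1$, and so

$$\sum_{n=1}^R-E\psi_{n-1}(x_{nL})\le R(L\log m+1).$$

Every term on the left is nonnegative. Hence one of the $R/2$ terms with $R/2\le n<R$ is at most $2(L\log m+1)=-\log q$. Jensen's inequality gives (c).

The next lemma applies this construction when the terminal loss of a game is reduced by an amount which is expensive to evaluate. The test costs about as much as solving the original game, but it evaluates the reduction exponentially less often. From now on $P(b)$ denotes a polynomial in $b$, not always the same, which may depend on the other constants but not on the game.

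LEMMA 3.2. *Let $w\ge u$ be attainable, and fix $\Delta\in(0,1]$. Consider a game normalized at a state $x^*$ of height $b$, and a function $\xi\in[0,1]$ of the terminal state. Let $X'$ be the value when $f$ is replaced by $f-\Delta\xi$, and put*

$$v=[X(x^*)-X'(x^*)]/\Delta\in[0,1].$$

*There is a procedure which asserts either that $v\ge c$ or that $v\le1-c$, and whose assertion is true with probability at least $0.9$. Its scenarios have total charge at most $P(b)w^b$ at rate $w$. It evaluates $\xi$ at no more than $P(b)(wt)^{b/2}$ terminal data.*

PROOF. Put $\alpha(x,j)=[r(x,j)+E_jX(y)-X(x)]/\Delta$. Under any plan, the expected loss in the altered game is $X(x^*)+\Delta E[\sum\alpha-\xi]$. Hence $v$ is the value of the prize game with costs $\alpha$ and prize $\xi$.

Using Lemma 2.1(a), mark each nonterminal state with estimates $Q_j$ of $r(x,j)+E_jX(y)$, each with tolerance $c\Delta/(2b)$ and failure probability $\beta$. Put $\hat\alpha(x,j)=(Q_j-\min_iQ_i)/\Delta$. In the corrected version $|\hat\alpha-\alpha|\le c/b$. The marked prize game with costs $\hat\alpha$ therefore has value at most $v+c$. Let $W_n$ be given by Lemma 3.1 for this marked game.

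For $R/2\le n<R$, form the *$n$th upper game* by ending the marked game at height $nL$. Its running losses are $\hat\alpha$, and its terminal losses are the marks $-W_n$. Its values lie in $[-1,0]$. Denote its initial value by $-G_n$.

Since $w$ is attainable, we can estimate each $G_n$ with tolerance $q/8$ and failure probability $1/(20R)$. Assert that $v\ge c$ if one of these estimates is at least $3q/4$. Otherwise assert that $v\le1-c$.

Suppose that no estimate fails. By Lemma 3.1(b), $G_n\le v+c+2\lambda$. If the first assertion is made, then some $G_n\ge5q/8$, and so $v\ge q/3\ge c$. On the other hand, suppose that $v>1-c$. A plan which attains $v$ and ignores the marks has $E\xi\ge1-c$ and $E\sum\hat\alpha\le2c$. By Lemma 3.1(c), some $G_n\ge q-2c>7q/8$, and the first assertion is made. Thus the second assertion is also true whenever it is made.

It remains to count. The scenarios requested from the $n$th upper game have total charge at most $P(b)w^{b-nL}$, with heights measured in that game. One such scenario from height $h$ requires a marked scenario from height $h+nL$ and at most $\Gamma\mu^h$ values of $W_n$.

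By Lemma 3.1(a), each $W_n$ uses marked scenarios of total charge at most $(w/t)^{nL}\cdot2t^{nL}=2w^{nL}$ at rate $w$. It evaluates $\xi$ at no more than $2\Gamma t^{nL}$ terminal data. Summing over $n$, we see that the marked scenarios have total charge at most $P(b)w^b$. The number of evaluations of $\xi$ is at most

$$P(b)\sum_{R/2\le n<R}w^{b-nL}t^{nL}\le P(b)(wt)^{b/2}.$$

These counts do not depend on $\beta$, and each stage has at most $m^b$ reachable positions. We may therefore take $\log(1/\beta)=O(b)$ and make the failure probabilities of all the $Q_j$ sum to at most $1/20$. Marking a datum of height $h$ then costs at most $P(b)w^h$. Finally, a marked scenario from height $h$ costs at most

$$w^h+P(b)\sum_{i\ge1}\Gamma\mu^iw^{h-i}\le P(b)w^h$$

in the original game. This completes the proof.

The number of other operations in this procedure is at most $S$ times a quantity depending only on $b$ and the constants. No sharper bound will be needed.

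**4. Reduction of the rate.** With the constants of Section 3, put

$$\tau=(t/u)^{1/2},\qquad \rho=1-c/4,\qquad \gamma=\tau^{\frac12\log_2(1/\rho)}.$$

Then $t/u<\gamma<1$. It is essential that $\gamma$ does not depend on the rate $w$ below.

LEMMA 4.1. *If $w\ge u$ is attainable, so is $\gamma w$.*

PROOF. Note that $\gamma w>t>\mu$. Choose $K\ge2$ so that $K^{\log_2(1/\tau)}\ge2w$. Let $b$ be a large multiple of $2L$, to be fixed at the end, and put $p=b\log_2(1/\tau)$. Then

$$2^{-p}=\tau^b,\qquad \rho^p=\gamma^{2b},\qquad K^p\ge(2w)^b. \tag{5}$$

We define a new procedure Est. At heights at most $b$ it is the old procedure, that is, the one which attains $w$. At a state $x^*$ of height $k>b$, we construct $\mathrm{Est}(x^*,\rho\epsilon)$, for $\rho\epsilon<1$, from calls of Est at height $k-b$ and calls at heights at most $k$ with tolerance at least $K\epsilon$. The recursion terminates, and its properties can be proved by induction, first on the height and then on the number of doublings needed to bring the tolerance to 1.

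*The block game.* Consider the stages within $b$ steps of $x^*$, and regard those of height $k-b$ as terminal. Take $g=K\epsilon$ and $\eta=c\epsilon/(8b)$ in Lemma 2.1(b). Mark every state of the block with $\Phi(x)=\Phi_0(x)$, so that $|\Phi-X|\le K\epsilon$. Mark every nonterminal state also with estimates $d(x,j)$ of $E_j\Phi(y)$ having tolerance $\eta$.

Mark every terminal state of the block with two further estimates $Z$ and $Z'$ of $X$, having tolerances $\epsilon$ and $\epsilon/2$ and failure probabilities $\beta$. The mark $Z'$ is generated only when it is needed. Let $\phi=Z+\epsilon$, let $\phi'$ be the point of $[Z,Z+\epsilon]$ nearest to $Z'+\epsilon/2$, and put $\xi=(\phi-\phi')/\epsilon\in[0,1]$. In the corrected version,

$$\phi-2\epsilon\le X\le\phi,\qquad \phi'-\epsilon\le X\le\phi'. \tag{6}$$

Indeed, $[\phi'-\epsilon,\phi']$ contains the intersection of $[Z-\epsilon,Z+\epsilon]$ and $[Z'-\epsilon/2,Z'+\epsilon/2]$.

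Let $F$ and $F'$ be the values on the block with the original running losses and with terminal losses $\phi$ and $\phi'$. By (2) and (6), throughout the block,

$$0\le F-X\le2\epsilon,\qquad 0\le F'-X\le\epsilon. \tag{7}$$

We now subtract $\Phi$ from the values by the familiar device of [11]. The *block game* has running losses $r(x,j)+d(x,j)-\Phi(x)$ and terminal losses $\phi-\Phi$. Let $Y$ be its value, and let $Y'$ be its value when $\phi$ is replaced by $\phi'$. Each step of (2) introduces an error of at most $\eta$, so that

$$|Y-(F-\Phi)|\le c\epsilon/8,\qquad |Y'-(F'-\Phi)|\le c\epsilon/8. \tag{8}$$

In particular $|Y|\le(K+3)\epsilon$. After its losses are divided by $(K+3)\epsilon$, the block game is normalized at $x^*$.

*The estimate.* Apply the old procedure to this normalized game to obtain an estimate $\hat Y$ of $Y(x^*)$ with tolerance $c\epsilon/8$ and failure probability $1/20$. Also apply Lemma 3.2 with $\Delta=1/(K+3)$. It places

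$$v=[Y(x^*)-Y'(x^*)]/\epsilon$$

in one of the intervals $[c,1]$ and $[0,1-c]$. Let $\hat v$ be the midpoint of that interval, and return

$$\hat Y+\Phi(x^*)-\epsilon\hat v-\epsilon/2 .$$

Suppose that nothing fails. By (8), $\hat Y+\Phi(x^*)-\epsilon v$ is within $c\epsilon/4$ of $F'(x^*)$. By (7), $F'(x^*)-\epsilon/2$ is within $\epsilon/2$ of $X(x^*)$. The error is therefore at most

$$c\epsilon/4+\epsilon/2+(1-c)\epsilon/2=\rho\epsilon .$$

The scenarios requested from the block game contain at most $P(b)w^b$ stages in all. This bound does not depend on $\beta$, $k$ or $\epsilon$. Since $g/\eta=8Kb/c$, and each stage has at most $m^b$ reachable positions, we may take $\log(1/\beta)=O(b)$ and make the failure probabilities of all the marks sum to at most $1/20$. The new estimate then fails with probability at most $1/20+1/10+1/20<1/4$.

*The charge.* Let $T(k,\epsilon)$ bound the charge of Est at rate $\gamma w$ for heights at most $k$, with $T=0$ for $\epsilon\ge1$. The mark $Z'$ is needed only when $\xi$ is evaluated. Lemmas 2.1(b) and 3.2 give

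$$T(k,\rho\epsilon)\le P(b)\Big[w^bT(k-b,\epsilon)+(wt)^{b/2}T(k-b,\epsilon/2)+w^b\sum_{i\ge0}32^iT(k,2^iK\epsilon)\Big]+D(\gamma w)^k\epsilon^{-5}.$$

The last term covers the scenarios drawn directly and the other operations, since $\sum_{i<I}32^i=O(\epsilon^{-5})$. The constant $D$ depends on $b$, but not on $k$ or $\epsilon$.

We claim that $T(k,\epsilon)\le A(\gamma w)^k\epsilon^{-p}$ for a suitable $A$. Assume this for the calls on the right, and divide by $A(\gamma w)^k(\rho\epsilon)^{-p}$. Because $w\ge u$, we have $(wt)^{b/2}\le w^b\tau^b=w^b2^{-p}$. If $p\ge6$, the quotient is therefore at most

$$P(b)\,[2\gamma^{-b}\rho^p+2w^bK^{-p}]+D/A\le 2P(b)\,[\gamma^b+2^{-b}]+D/A,$$

by (5). Fix $b$ so large that the first term is at most $1/2$ and that $p$ exceeds both 6 and the exponent of the old procedure. Then take $A\ge2D$ large enough to cover the heights at most $b$. The claim follows by induction, and $\gamma w$ is attainable.

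THEOREM 4.1. *Let $u>\mu$. There are constants $C$ and $p$, depending only on $m,\Gamma,\mu$ and $u$, such that the following statements hold for every game which satisfies* (1) *and is normalized at a state $x^*$ of height $N$, and for every $\epsilon\in(0,1)$.*

(a) *The value $X(x^*)$ can be estimated within $\epsilon$, with probability at least $3/4$, from scenarios containing at most $Cu^N\epsilon^{-p}$ stages in all. The number of other operations is at most $CSu^N\epsilon^{-p}$.*

(b) *A randomized plan with expected loss at most $X(x^*)+\epsilon$ can be carried out within the same bounds.*

PROOF. (a) Begin with the attainable rate of Lemma 2.2. As long as the rate is at least $u$, Lemma 4.1 multiplies it by the fixed factor $\gamma<1$. After finitely many applications we reach an attainable rate $w<u$. This gives (a), even with $w$ in place of $u$.

(b) At each state $x$ encountered, use Lemma 2.1(a) at this rate $w$ to estimate every $E_jX(y)$, with tolerance $\epsilon/(4N)$ and failure probability $\epsilon/(8mN)$. Choose $j$ to minimize the sum of $r(x,j)$ and the estimate.

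The excess $r(x,j)+E_jX(y)-X(x)$ is at most $\epsilon/(2N)$ if no estimate fails, and at most 4 in any case. Its expectation is thus at most $\epsilon/N$. The expected loss of the plan is $X(x^*)$ plus the sum of the $N$ expected excesses. The total charge is at most $w^N$ times a polynomial in $N/\epsilon$, and the power of $N$ is absorbed by the factor $(u/w)^N$.

The next theorem is the hidden-leaf argument of [9], stated for our model.

THEOREM 4.2. *Fix a set of stages in which $H$ terminal stages can be reached from the initial one. Suppose that a procedure estimates the initial value within $1/4$, with probability at least $3/4$, in every normalized game on these stages. Then in some game with $S=1$ the expected number of terminal stages which it simulates is at least $H/2$. This holds even if stages may be simulated one at a time.*

PROOF. Let the running losses be 0. Let the datum at each terminal stage be a constant, equal to the terminal loss there. Compare the game in which all these constants are 1 with the game in which the constant at one reachable stage $a$ is changed to 0. The values are 1 and 0. An estimate exceeding $1/2$ therefore has probability at least $3/4$ in the first game and at most $1/4$ in the second. The two runs agree until $a$ is simulated, so in the first game this happens with probability at least $1/2$. Sum over $a$.

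**5. Application to sequential experimental design.** Let $\theta$ have an arbitrary prior distribution on an arbitrary parameter space. There are $m$ experiments. Given $\theta$, all observations are independent, and those from experiment $j$ have a jointly measurable density $p_\theta(\cdot,j)$. Each use of experiment $j$ costs $c_j\ge0$. On stopping, the statistician takes one of $J$ decisions $d$ and loses $\ell(\theta,d)\in[0,1]$. After a change of scale, the testing problem in Section 5 of [8] is the case of two parameter points and two decisions.

We count each of the following as one operation: a draw of $\theta$ from the posterior for given data, a draw of an observation for given $\theta$, an evaluation of $\ell$, and an arithmetic operation or comparison.

THEOREM 5.1. *For each $\delta>0$ there are constants $C$ and $p$, depending only on $m$, $J$ and $\delta$, such that the following statements hold for $0<\epsilon\le1/2$.*

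(a) *In the problem truncated at $N$ observations, the Bayes risk can be estimated within $\epsilon$ with probability at least $3/4$, and a randomized procedure with risk within $\epsilon$ of the Bayes risk can be carried out, in at most $Ce^{\delta N}\epsilon^{-p}$ operations.*

(b) *If every $c_j\ge c_0>0$, the same can be done for the nontruncated problem in at most $C\epsilon^{-p-\delta/c_0}$ operations.*

PROOF. (a) The posterior does not depend on the order in which the experiments were performed. We therefore take as stages the vectors $n=(n_1,\dots,n_m)$ of nonnegative integers with sum at most $N$. The datum at $n$ consists of the first $n_j$ outcomes of experiment $j$ for each $j$. A single terminal stage, whose datum is $\theta$, follows all the vectors with sum $N$.

To draw a scenario, draw $\theta$ from the posterior and continue each of the $m$ sequences of outcomes independently given $\theta$. The requirement on scenarios is then Bayes's theorem. Data whose marginal density is zero or infinite occur with probability zero and may be discarded. At most $(i+1)^m$ stages lie $i$ steps after any stage. Hence (1) holds with $\mu=e^{\delta/2}$ and with $\Gamma$ depending only on $m$ and $\delta$.

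There are $m+J$ choices and $J+1$ positions. The position records which decision, if any, has been taken. The choice of experiment $j$ increases $n_j$ by one, and costs $c_j$ if no decision has been taken. The choice of a decision records it, if none is recorded already, and increases $n_1$ by one at no cost. At a vector with sum $N$ all choices lead to the terminal stage, and the choice of an experiment counts as the first decision. The terminal loss is $\ell(\theta,d)$ for the recorded decision $d$.

Nothing which happens after a decision has been recorded affects the loss. Thus (2) is the backward recursion for the truncated Bayes problem, and all values lie in $[0,1]$. Apply Theorem 4.1 with $u=e^\delta$.

(b) Take $N=\lceil2/c_0\rceil\,\lceil\log_2(2/\epsilon)\rceil$, and consider the Bayes procedure given by (2) for any truncation $N'>N$. From each state its expected further loss is at most 1, so its expected number of further observations is at most $1/c_0$. It therefore takes $\lceil2/c_0\rceil$ more observations with conditional probability at most $1/2$. Consequently it takes $N$ observations with probability at most $\epsilon/2$, and cutting it off there increases its risk by at most $\epsilon/2$.

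The truncated Bayes risks tend to the nontruncated one as $N'\to\infty$, because every procedure of finite risk stops with probability one and $\ell$ is bounded. Truncation at $N$ thus costs at most $\epsilon/2$. Finally, $N\le3(2/c_0+1)\log_2(1/\epsilon)$, and the result follows from (a) with accuracy $\epsilon/2$ and a smaller $\delta$.

The same stages serve for an $m$-armed bandit with $N$ plays, rewards in $[0,1]$, and any joint prior on the arms for which the posterior can be sampled. The stages with sum $N$ are now terminal, and the loss is the negative of the average reward. Replacing $\epsilon$ by $\epsilon/N$, we find that a plan whose expected total reward is within $\epsilon$ of the best can be carried out in $Ce^{\delta N}\epsilon^{-p}$ operations.

As a second illustration, suppose that a process $\zeta_1,\dots,\zeta_N$ is observed whatever choices are made, and that it can be simulated conditionally on its past. One of $m$ choices is made before each observation. The loss is any measurable function, with values in $[0,1]$, of all the choices and observations. Take one stage for each time, with the observations so far as its datum, and let the position record the choices so far. Then $\Gamma=\mu=1$, and Theorem 4.1 shows that $Ce^{\delta N}\epsilon^{-p}$ simulated observations suffice, with $C$ and $p$ depending only on $m$ and $\delta$. This is statement (ii). The number of other operations is larger by the factor $S$, which is at most $m^N$ and is smaller when the choices have a short summary.

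Consider finally the truncated game $\{Z_a,F_a\}$ in Section 4 of [8], with $0\le Z_a\le1$ and $m\ge2$ experiments. Assume that $Z_a$ can be evaluated from the observations generating $F_a$, and that the outcome of each experiment can be simulated given those observations. The stages are the sequences of at most $N$ experiments, so that $\Gamma=1$ and $\mu=m$. A scenario is obtained by simulating the branches independently.

Stopping is represented by one extra choice, which incurs the running loss $Z_a$, leads to the stage $a1$, and enters a position in which all further losses vanish. A player who has not stopped loses $Z_a$ at the terminal stage $a$. Then (2) is Haggstrom's recursion, and Theorem 4.1 gives the bound $C(m+\delta)^N\epsilon^{-p}$ of statement (iii). The games in the proof of Theorem 4.2 are of this type, with $Z_a=1$ at nonterminal stages, so at least $m^N/2$ simulations are necessary.
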